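\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{\sc Theorem}[section]
\newtheorem{lemma}{\sc Lemma}[section]
\theoremstyle{definition}
\newtheorem{rema}{\sc Remark}[section]
\numberwithin{equation}{section}

\begin{document}

\title{Waiting Times for Added Covariates in Updating Generalized Linear Models: A Dichotomy between Link Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A regression on $p$ covariates has been running on a data stream when a fixed number of new covariates begin to be recorded. We determine how many complete records $M$ are needed to estimate the new coefficients consistently, uniformly over a class of generalized linear models. We assume a known smooth link with positive derivative, bounded responses, new covariates and linear predictors, and conditions on collinearity, leverage and tails. We assume no sparsity and no model for the new covariates given the old ones. Without old records, consistency is impossible for $M\le p-3$. With at least $p^{1+\delta}$ old records, exactly two behaviors occur. If the link is fractional linear, as the identity and reciprocal links are, consistency is possible if and only if $M/\sqrt p\to\infty$. For every other link, including logit and probit, it is possible if and only if $M\ge p^{1-o(1)}$. In the second case each fixed accuracy is attained with $p^\gamma$ records for some $\gamma<1$, but no single $\gamma<1$ gives consistency, even when the distribution of the old records is known exactly.
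\end{abstract}

\section{Introduction}

An online regression is usually designed for a fixed list of covariates, but a long data stream often outlives that list. A hospital introduces a laboratory test, or a website starts to log a new signal. The new variable cannot be filled in for past records. The analyst then holds summaries of $N$ old records $(x,y)$, with $x\in\mathbb R^p$, and has to wait for complete records $(x,z,y)$ to accumulate.

For the linear model $y=x^T\beta+z^T\theta+\epsilon$, Lin, Lu and Li (2021) join the two parts of the stream by \emph{homogenization}. The coefficient $\beta^0$ of the old model satisfies
\begin{equation}\label{hom}
\beta^0=\beta+B\theta,
\end{equation}
where $B$ is the coefficient in the regression of $z$ on $x$. They estimate $B$ from the first complete block, which takes at least $p$ records. They suggest that the approach should carry over to generalized linear models (GLMs), and they leave nonlinear models as an open problem.

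When $p$ is large, the main thing one wants from the old records is a shorter wait. Can $\theta$ be estimated from $M\ll p$ complete records? There are two difficulties.
\begin{itemize}
\item The old records do not describe how $z$ depends on $x$, and $M\ll p$ complete records are too few to learn this dependence.
\item For a nonlinear link, the relation between the old and new coefficients involves the whole conditional law of $z$ given $x$.
\end{itemize}
We answer the question for the model $E[y\mid x,z]=\mu(x^T\beta+z^T\theta)$, for every smooth $\mu$ with $\mu'>0$. The answer is minimax over the bounded class of Section 2.1. It has three parts, the last two assuming $N\ge p^{1+\delta}$.
\begin{itemize}
\item[1)] Without old records, $\theta$ cannot be estimated consistently from $M\le p-3$ complete records.
\item[2)] If $\mu$ is a ratio of two affine functions, a weighted form of (\ref{hom}) holds exactly. The wait drops to order $\sqrt p$, and this order is optimal.
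\item[3)] For every other $\mu$, the old records still make the wait sublinear: $M=p/\log p$ is enough, for instance. However, $M=p^\gamma$ is not enough for any $\gamma<1$, however many old records there are and however they are stored.
\end{itemize}
So homogenization extends to all these GLMs in a weak form, while its full benefit characterizes the fractional linear links. The two halves of part 3) are the main contribution.

We now describe the related work. Online updating with fixed covariates is developed by Schifano et al.\ (2016) and Luo and Song (2020). Wang et al.\ (2018) treat added variables by bias correction. In fixed dimension, the efficient use of incomplete records or their summaries is studied by Robins, Rotnitzky and Zhao (1994) and Chatterjee et al.\ (2016). Risebrow and Berrett (2026) study linear regression with missing covariates and unlabeled data, and Yang and Yao (2026) study sparse online regression with a growing set of covariates.

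The closest results concern dense models with $M\ll p$. With known covariance, the explained variance of a linear model is estimable when $M\gg\sqrt p$ (Dicker, 2014; Verzelen and Gassiat, 2018; Kong and Valiant, 2018). Our estimator in part 2) uses the same second-order $U$-statistic, which is also basic in Robins et al.\ (2008). Chen, Liu and Mukherjee (2024) estimate GLM coefficients consistently for $M\gg\sqrt p$ when the \emph{entire} covariate vector is Gaussian with known covariance, and they give universality results for designs with independent components. Their moment equations rest on Stein's identity, which is unavailable when the law of $z$ given $x$ is unrestricted. Kong and Valiant (2018) find sample sizes $p^{1-c(\varepsilon)}$ for linear models and for logistic models with Gaussian design, and they ask how to go beyond these settings. Their obstruction is an unknown covariance matrix. In our lower bound the whole law of $(x,y)$ is known, and the obstruction comes from the link. We use polynomial approximation and moment matching, following Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011).

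Section 2 gives the models and estimators, Section 3 states the theorems, and Section 4 concludes. All proofs are in the Appendix.

\section{Methodology}

\subsection{Models}

Let $I$ be a compact interval with $0$ in its interior. Let $\mu:I\to(0,1)$ be a known $C^\infty$ function with $\mu'>0$. Its inverse is the link. Fix $q\ge1$, $K\ge2$ and $0<\kappa\le1/2$.

Consider a record $o=(x,z,y)$ with $y\in[0,1]$, $z\in[-1,1]^q$, $\dim x\le p$, and $\Sigma=E[xx^T]$ nonsingular. Write $\|f\|_r=(E|f|^r)^{1/r}$, and let $\Pi f=x^T\Sigma^{-1}E[xf]$ be the linear projection of $f$ on $x$. The class $\mathcal P_p$ consists of all laws of $o$ that satisfy the following conditions.
\begin{itemize}
\item[(C1)] $E[y\mid x,z]=\mu(\eta)$, where $\eta=x^T\beta+z^T\theta\in I$ almost surely.
\item[(C2)] $E[(z-\Pi z)(z-\Pi z)^T]\succeq\kappa\,\mathrm{Id}$.
\item[(C3)] $x^T\Sigma^{-1}x\le Kp$ almost surely.
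\item[(C4)] $\|\Pi f\|_r\le Kr\|f\|_\infty$ for all bounded $f$ and all $r\ge2$.
\end{itemize}
Condition (C2) says that $z$ is not nearly a linear function of $x$, and (C3) bounds the leverage. Condition (C4) holds if $\|x^Tb\|_r\le Kr\|x^Tb\|_2$ for all $b$ and $r\ge2$, as for sub-Gaussian and sub-exponential designs. It also holds if $\Pi$ has norm at most $K$ on $L^\infty$, as for the dummy variables of a factor. The class is invariant under invertible linear maps of $x$, so $\Sigma$ may be arbitrarily ill-conditioned.

Since $\eta-\Pi\eta=(z-\Pi z)^T\theta$, we have $|\theta|\le\kappa^{-1/2}\max_{s\in I}|s|$. All estimators below are projected onto this ball. They are set to zero if a required inverse does not exist.

The stream consists of independent records from one law $P\in\mathcal P_p$. In the first $N$ only $(x,y)$ is observed, and the next $M$ are complete. The minimax risk is
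\[
R(p,N,M)=\inf_{\widehat\theta}\ \sup_{P\in\mathcal P_p}E|\widehat\theta-\theta|,
\]
where $\widehat\theta$ may use all the observed raw data. We write $N=\infty$ when the exact law of $(x,y)$ is given. The risk is nonincreasing in $N$ and $M$.

\subsection{Homogenized models and parameter estimations}

{\bf Case 1: $\mu$ is fractional linear.} This means that
\[
\mu(\eta)=\frac{a_1\eta+a_0}{b_1\eta+b_0}\quad\mbox{on } I .
\]
We take the denominator positive. Also $a_1b_0-a_0b_1>0$, because $\mu'>0$. Define
\begin{gather*}
u=a_1-b_1y,\qquad \tilde y=b_0y-a_0,\qquad H=E[uxx^T],\qquad \Gamma=E[uxz^T],\\
\beta^0=H^{-1}E[x\tilde y],\qquad B=H^{-1}\Gamma,\qquad S=E[uzz^T]-\Gamma^TH^{-1}\Gamma .
\end{gather*}

\begin{lemma}\label{lem:hom}
Under (C1) and (C2), we have $H\succeq c\Sigma$ and $S\succeq c\kappa\,\mathrm{Id}$ for some $c=c(\mu)>0$, and
\[
\beta^0=\beta+B\theta,\qquad S\theta=E[z(\tilde y-ux^T\beta^0)].
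\]
\end{lemma}

The weight $u$ depends on $y$ alone. So the empirical versions $\widehat H$ and $\widehat\beta^0$ come from running sums over the old blocks, kept before anything is known about $z$. With sums over the complete records, put $V=\sum_iu_ix_iz_i^T$ and
\begin{align}
\widehat S&=\frac1M\sum_iu_iz_iz_i^T-\frac{V^T\widehat H^{-1}V-\sum_iu_i^2(x_i^T\widehat H^{-1}x_i)z_iz_i^T}{M(M-1)},\nonumber\\
\widehat\theta&=\widehat S^{-1}\frac1M\sum_iz_i(\tilde y_i-u_ix_i^T\widehat\beta^0).\label{est1}
\end{align}
Every sum can be updated block by block, with blocks of any size.

\medskip
\noindent{\bf Case 2: $\mu$ is arbitrary.} Let $\phi=(x^T,z^T)^T$. The vector $(\beta,\theta)$ solves $E[\phi\{y-\mu(\phi^Tw)\}]=0$ and can be approached by a population gradient iteration. The iterates cannot be estimated from $M\ll p$ records. We instead replace $\mu$ by polynomials and estimate only the last $q$ coordinates of the final iterate, without bias. The procedure has integers $t_0$ and $J$, a step size $\lambda$, and polynomials $Q_0,\dots,Q_{t_0-1}$ as tuning parameters.

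\emph{Step 1.} Divide the old records into $t_0(J+1)$ groups of equal size, discarding any remainder. Keep the average of $xx^T$ in each group. Give each $t\in\{0,\dots,t_0-1\}$ its own $J+1$ averages $\widehat\Sigma_0,\dots,\widehat\Sigma_J$, and compute
\begin{equation}\label{rich}
A^{(0)}=0,\qquad A^{(j)}=A^{(j-1)}+\widehat\Sigma_0^{-1}(\mathrm{Id}-\widehat\Sigma_jA^{(j-1)}).
\end{equation}
Put $G_t=\mathrm{diag}(A^{(J)},\mathrm{Id}_q)$. The matrix $A^{(J)}$ approximates $\Sigma^{-1}$. It is a preconditioned form of the stochastic Neumann series of Agarwal, Bullins and Hazan (2017).

\emph{Step 2.} With the old records held fixed, define
\begin{equation}\label{iter}
w_0=0,\qquad w_{t+1}=w_t+\lambda G_tE[\phi\{y-Q_t(\phi^Tw_t)\}].
\end{equation}
A \emph{tree kernel of level $t$} is defined recursively as a function
\begin{equation}\label{tree}
k(o_1,\dots,o_n)=G_t\phi_1\,y_1^{\iota}\prod_{l=1}^m\phi_1^Tk_l(o_{I_l}).
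\end{equation}
Here $\iota\in\{0,1\}$, $m\ge0$, the sets $I_l$ partition $\{2,\dots,n\}$, and the $k_l$ are tree kernels of lower levels. Expanding the polynomials in (\ref{iter}) writes $w_{t_0}$ as a linear combination of expectations of tree kernels at independent records. The number of terms and their coefficients do not depend on $p$. Similar tree expansions are used to analyze message passing (Bayati, Lelarge and Montanari, 2015).

\emph{Step 3.} Replace each expectation by the average of its kernel over ordered tuples of distinct records, taken from the first $\min(M,p)$ complete records. Let $\widetilde\theta$ be the last $q$ coordinates of the result.

For fixed tuning parameters, $\widetilde\theta$ needs polynomial time and storage of $O(p^2)$ numbers. It keeps no old raw data.

\section{Theoretical properties}

Throughout, $\mu,q,K,\kappa$ are fixed and the risk is taken over the class (C1)--(C4). The main result is the following dichotomy.

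\begin{theorem}\label{main}
Let $p\to\infty$, $M=M_p\ge1$, and $p^{1+\delta}\le N=N_p\le\infty$ for a fixed $\delta>0$.
\begin{itemize}
\item[(i)] If $\mu$ is fractional linear, then $R(p,N,M)\to0$ if and only if $M/\sqrt p\to\infty$.
\item[(ii)] If $\mu$ is not fractional linear, then $R(p,N,M)\to0$ if and only if
\[
\liminf_{p\to\infty}\frac{\log M}{\log p}\ge1 .
\]
\end{itemize}
\end{theorem}

It follows from the next three theorems. The first gives the rate in Case 1.

\begin{theorem}\label{rate}
Let $p,M\ge2$. There are constants $c,C>0$, depending only on $\mu,q,K,\kappa$, with the following properties. For every $\mu$,
\[
R(p,\infty,M)\ge c\min\Big\{1,\ \frac1{\sqrt M}+\frac{\sqrt p}M\Big\}.
\]
If $\mu$ is fractional linear, the estimator (\ref{est1}) satisfies
\[
\sup_{\mathcal P_p}E|\widehat\theta-\theta|\le C\Big(\frac1{\sqrt M}+\frac{\sqrt p}M+\sqrt{\frac{p\log p}N}\Big).
\]
\end{theorem}

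For Case 2, any fixed accuracy can be reached with a polynomial saving.

\begin{theorem}\label{upper}
For every $\mu$ and all $\varepsilon,\delta>0$ there are $\gamma<1$ and tuning parameters, not depending on $p$, such that $p^{1+\delta}\le N<\infty$ and $M\ge p^\gamma$ imply
\[
\limsup_{p\to\infty}\ \sup_{\mathcal P_p}E|\widetilde\theta-\theta|\le\varepsilon .
\]
\end{theorem}

Outside Case 1, the exponent has to approach one as the accuracy improves.

\begin{theorem}\label{lower}
If $\mu$ is not fractional linear, then for every $0<\gamma<1$,
\[
\liminf_{p\to\infty}R(p,\infty,\lfloor p^\gamma\rfloor)>0 .
\]
This already holds for a binary response and a known design $x$ that consists of an intercept, main effects and two-factor interactions of balanced binary factors within each of many strata.
\end{theorem}

Finally, the savings are due to the old records.

\begin{theorem}\label{noold}
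For every $\mu$ there is $c>0$ such that $R(p,N,M)\ge c$ whenever $N+M\le p-3$.
\end{theorem}

\begin{rema}
\begin{itemize}
\item[1)] Up to affine changes of $\eta$, case (i) contains the identity, reciprocal and linear odds links. Case (ii) contains the logit, probit, complementary log-log and log links, however short the interval $I$ is.
\item[2)] The source of the dichotomy is algebraic. Fix $x$ and $\theta$, and suppose that $E[y\mid x]$ is known. In Case 1 the statistic $\tilde y-uz^T\theta$ has a conditional mean that is linear in $x^T\beta$, whatever the law of $z$ given $x$. Lemma \ref{span} shows that no other link always admits a nontrivial statistic whose mean is a polynomial in $x^T\beta$.
\item[3)] The logit link might be expected to be a second exception. When $x$ only labels strata, pairs of records in one stratum give the estimating equation of Mantel and Haenszel (1959). Theorem \ref{lower} shows that this advantage disappears once the strata contain interaction models.
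\item[4)] By Theorem \ref{noold}, the exponent $1$ in the condition $N\ge p^{1+\delta}$ cannot be lowered. That theorem adapts to our class the linear-model lower bound of Kong and Valiant (2018) for unrestricted covariance.
\end{itemize}
\end{rema}

\section{Conclusions and future works}

Over the class (C1)--(C4), enough old records make it possible to estimate added coefficients from $o(p)$ complete records, for every smooth link with positive derivative. They lower the exponent of the waiting time exactly when the link is fractional linear, and then the exponent becomes $1/2$.

Several questions remain open. The proofs do not give the optimal dependence of $\gamma$ on $\varepsilon$, and the estimator in Case 2 is not meant to be practical. The lower bound is a worst-case statement: it does not settle the threshold for Gaussian old covariates, or for a fully specified non-binary likelihood. We have also treated only one update of the model.

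\section*{References}
\begin{description}
\item Agarwal, N., Bullins, B. and Hazan, E. (2017). Second-order stochastic optimization for machine learning in linear time. {\it J. Mach. Learn. Res.}, {\bf 18}(116), 1--40.
\item Bayati, M., Lelarge, M. and Montanari, A. (2015). Universality in polytope phase transitions and message passing algorithms. {\it Ann. Appl. Probab.}, {\bf 25}, 753--822.
\item Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. {\it Ann. Statist.}, {\bf 39}, 1012--1041.
\item Chatterjee, N., Chen, Y. H., Maas, P. and Carroll, R. J. (2016). Constrained maximum likelihood estimation for model calibration using summary-level information from external big data sources. {\it J. Amer. Statist. Assoc.}, {\bf 111}, 107--117.
\item Chen, X., Liu, L. and Mukherjee, R. (2024). Method-of-moments inference for GLMs and doubly robust functionals under proportional asymptotics. {\it arXiv}:2408.06103.
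\item Diaconis, P. and Shahshahani, M. (1984). On nonlinear functions of linear combinations. {\it SIAM J. Sci. Statist. Comput.}, {\bf 5}, 175--191.
\item Dicker, L. H. (2014). Variance estimation in high-dimensional linear models. {\it Biometrika}, {\bf 101}, 269--284.
\item Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear data regime. {\it arXiv}:1805.01626.
\item Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. {\it Probab. Theory Related Fields}, {\bf 113}, 221--253.
\item Lin, L., Lu, J. and Li, W. (2021). Online updating statistics for heterogenous updating regressions via homogenization techniques. {\it arXiv}:2106.12370.
\item Lubinsky, D. S. (2007). A survey of weighted polynomial approximation with exponential weights. {\it Surv. Approx. Theory}, {\bf 3}, 1--105.
\item Luo, L. and Song, P. X. K. (2020). Renewable estimation and incremental inference in generalized linear models with streaming data sets. {\it J. R. Stat. Soc. B}, {\bf 82}, 69--97.
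\item Mantel, N. and Haenszel, W. (1959). Statistical aspects of the analysis of data from retrospective studies of disease. {\it J. Natl. Cancer Inst.}, {\bf 22}, 719--748.
\item Odlyzko, A. M. (1988). On subspaces spanned by random selections of $\pm1$ vectors. {\it J. Combin. Theory A}, {\bf 47}, 124--133.
\item O'Donnell, R. (2014). {\it Analysis of Boolean Functions}. Cambridge University Press.
\item Risebrow, B. M. and Berrett, T. B. (2026). Semi-supervised linear regression with missing covariates. {\it arXiv}:2602.13729.
\item Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. {\it IMS Collections}, {\bf 2}, 335--421.
\item Robins, J. M., Rotnitzky, A. and Zhao, L. P. (1994). Estimation of regression coefficients when some regressors are not always observed. {\it J. Amer. Statist. Assoc.}, {\bf 89}, 846--866.
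\item Schifano, E. D., Wu, J., Wang, C., Yan, J. and Chen, M. H. (2016). Online updating of statistical inference in the big data setting. {\it Technometrics}, {\bf 58}, 393--403.
\item Tropp, J. A. (2015). An introduction to matrix concentration inequalities. {\it Found. Trends Mach. Learn.}, {\bf 8}, 1--230.
\item Verzelen, N. and Gassiat, E. (2018). Adaptive estimation of high-dimensional signal-to-noise ratios. {\it Bernoulli}, {\bf 24}, 3683--3710.
\item Wang, C., Chen, M. H., Wu, J., Yan, J., Zhang, Y. and Schifano, E. (2018). Online updating method with new variables for big data streams. {\it Canad. J. Statist.}, {\bf 46}, 123--146.
\item Yang, Y. and Yao, F. (2026). Online sparse regression with expanding observables. {\it arXiv}:2606.00478.
\end{description}

\section{Appendix: Proofs}

Constants $c,C$ may change from line to line and never depend on $p,N,M$ or $P$.

Both estimators are invariant under invertible linear maps of $x$, so we take $\Sigma=\mathrm{Id}$ in the upper bounds. For bounded weights $u_i$ and $n\ge p\log p$, (C3) and the matrix Bernstein inequality (Tropp, 2015) give
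\begin{equation}\label{bern}
E\Big\|\frac1n\sum_{i\le n}u_ix_ix_i^T-E[uxx^T]\Big\|\le C\sqrt{\frac{p\log p}n}.
\end{equation}

In the lower bounds we take $q=1$. For larger $q$, append independent random signs with zero coefficients. We use Le Cam's bound: if two priors on $\mathcal P_p$ have $\theta=\theta_0$ and $\theta=\theta_1$, and the resulting laws of the data are at total variation distance $\Delta$, then $R\ge|\theta_0-\theta_1|(1-\Delta)/2$.

\subsection{Proof of Theorem \ref{lower}}

We first turn the hypothesis on $\mu$ into a spanning property. This gives two priors with different $\theta$ and matching low-order moments. We then build a design in which only those moments are visible.

Fix $\eta_*$ in the interior of $I$ and put $\pi=\mu(\eta_*)$. A \emph{table} is a real array $T(y,z)$, with $y\in\{0,1\}$ and $z\in\{-1,0,1\}$, such that
\[
\sum_zT(1,z)=\pi,\qquad\sum_zT(0,z)=1-\pi .
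\]
Tables form a four-dimensional affine space. Let $W$ be its space of directions, and write $\omega_z=T(0,z)+T(1,z)$. Put $\rho_z=\mu(\eta_*+s+\theta z)$. For $\theta\neq0$, the tables with $T(1,z)=\rho_z\omega_z$ form a line $L(s,\theta)$, parametrized by the solutions of $\sum\omega_z=1$ and $\sum\omega_z\rho_z=\pi$. In the coordinates $(\omega_{-1},\omega_0,\omega_1)$ its direction is
\begin{equation}\label{dir}
(\rho_1-\rho_0,\ \rho_{-1}-\rho_1,\ \rho_0-\rho_{-1}).
\end{equation}

Call a point of this line \emph{admissible} if every $\omega_z>1/4$. It is then a law of $(y,z)$ with $\mathrm{var}(z)\ge1/2$. As $h\downarrow0$, the point of $L(0,h)$ with $\omega_0=1/3$ has $\omega_{\pm1}\to1/3$. So for small $h>0$ there is an open interval $U\ni0$ such that the corresponding point of $L(s,h)$ is admissible for all $s\in U$, and $\eta_*+U+[-2h,2h]\subset I$. A \emph{section} is a smooth map $\tau$ on $U$ such that $\tau(s)$ is an admissible point of $L(s,h)$. We have just seen that one exists.

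\begin{lemma}\label{span}
If $\mu$ is not fractional linear, then $\eta_*$ and $h$ can be chosen so that the following holds. For every $m\ge1$ and every open interval $U'$ with $0\in U'\subset U$, the derivatives $\tau^{(m)}(s)$, over all sections $\tau$ and all $s\in U'$, span $W$.
\end{lemma}

\begin{proof}
Write a linear functional as $\langle a,T\rangle=\sum a(y,z)T(y,z)$. It vanishes on $W$ if and only if $a$ depends on $y$ alone. Suppose it annihilates all the derivatives in question. Let $\xi(s)\in W$ be the direction (\ref{dir}) of $L(s,h)$.

Adding a small multiple of $f(s)\xi(s)$, with $f\in C_c^\infty(U)$, to a section gives a section. At a given point of $U'$, choose $f$ with $f^{(m)}\neq0$ and with $f,\dots,f^{(m-1)}$ equal to zero. This proves the first of the following statements, and the second is immediate:
\begin{equation}\label{two}
\langle a,\xi(s)\rangle=0\ \mbox{ on }U',\qquad \langle a,\tau(s)\rangle\ \mbox{ is a polynomial on }U'.
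\end{equation}
Define the positive function $v$ by $\mu'=v(\mu)$. There are two cases.

\emph{(a) $v'''$ is not identically zero.} Choose $\eta_*$ with $v'''(\pi)\ne0$. The functionals $z^2,\ yz^2,\ z,\ yz$ are coordinates on $W$. At $\xi(s)$ they equal
\[
\rho_1-\rho_{-1},\quad \rho_0(\rho_1-\rho_{-1}),\quad 2\rho_0-\rho_1-\rho_{-1},\quad \rho_0(\rho_1+\rho_{-1})-2\rho_1\rho_{-1}.
\]
Divide these by $2h,\ 2h,\ -h^2,\ -h^2$. As $h\to0$ they converge, with all their $s$-derivatives, to
\[
(\mu',\ \mu\mu',\ \mu'',\ \mu\mu''-2\mu'^2)=v(\rho)\,\big(1,\ \rho,\ v'(\rho),\ \rho v'(\rho)-2v(\rho)\big),
\]
where $\rho=\mu(\eta_*+s)$. Since $(\rho v'-2v)''=\rho v'''$, the Wronskian in $\rho$ of the last four functions is
\[
v'''(v'''+\rho v'''')-\rho v'''v''''=(v''')^2 .
\]
A common nonzero factor and a smooth invertible change of variable keep a Wronskian nonzero. So, for small $h$, the coordinates of $\xi(s)$ have a nonzero Wronskian at $s=0$. They are then linearly independent on every $U'$, and (\ref{two}) forces $a$ to vanish on $W$.

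\emph{(b) $v$ is a polynomial of degree at most two.} Take any $\eta_*$. Factor $v=v(\pi)\ell_0\ell_1$ with complex affine functions $\ell_i$, possibly constant, satisfying $\ell_i(\pi)=1$. They do not vanish on $\mu(I)$. If $\ell_0=\ell_1$, then $\ell_0$ is real and $(\mu-\pi)/\ell_0(\mu)$ has constant derivative, so $\mu$ is fractional linear. Hence $\ell_0\ne\ell_1$. Logarithmic differentiation gives
\[
\frac{\ell_1(\mu(\eta_*+s))}{\ell_0(\mu(\eta_*+s))}=e^{\nu s},\qquad \nu=v(\pi)(\ell_1'-\ell_0')\neq0 .
\]
Take $h$ small, so that $e^{\nu h}\ne1$. Write $a(y,z)=a_z\ell_0(y)+b_z\ell_1(y)$ and $c_z=\omega_z\ell_0(\rho_z)$. For $T\in L(s,h)$,
\[
\langle a,T\rangle=\sum_zc_z(a_z+b_ze^{\nu(s+hz)}),\qquad\sum_zc_z=1,\qquad\sum_zc_ze^{\nu hz}=e^{-\nu s}.
\]
In these coordinates $\xi(s)$ is a nonzero multiple of one fixed vector $c^\circ$, which spans the solutions of $\sum c_z=\sum c_ze^{\nu hz}=0$. The first part of (\ref{two}) therefore gives $\sum c_z^\circ a_z=\sum c_z^\circ b_ze^{\nu hz}=0$. Thus $a_z=A_0+A_1e^{\nu hz}$ and $b_z=B_0+B_1e^{-\nu hz}$ for some constants, and
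\[
\langle a,\tau(s)\rangle=A_0+B_0+A_1e^{-\nu s}+B_1e^{\nu s}.
\]
The second part of (\ref{two}) gives $A_1=B_1=0$. So $a$ depends on $y$ alone.
\end{proof}

Fix such $\eta_*$ and $h$. Now let $T=(T_g)$ be a family of tables indexed by $g\in\{\pm1\}^d$. Let $\mathcal M(\theta)$ be the set of families for which each $T_g$ is an admissible point of $L(s(g),\theta)$, for some polynomial $s:\{\pm1\}^d\to U$ of degree at most two. Let $\zeta(T)$ list the four coordinates of each Fourier coefficient
\[
2^{-d}\sum_g(T_g-T^\circ)\prod_{i\in S}g_i\in W,\qquad S\subset\{1,\dots,d\},\ |S|\le D,
\]
where $T^\circ$ is a fixed table.

\begin{lemma}\label{match}
For all $k,D\ge1$ there are an integer $d$, a number $\theta_1\ne h$, and finitely supported priors on $\mathcal M(h)$ and $\mathcal M(\theta_1)$ under which $\zeta(T)$ has the same moments up to degree $k$.
\end{lemma}

\begin{proof}
Choose $d$ with $2^k(1-2^{-k})^d<2^{-kD}$. We first show that no nonzero polynomial $F$ of degree $j\le k$ vanishes on $\zeta(\mathcal M(h))$. Suppose one does. Clearly $j\ge1$.

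\emph{Step 1: a nonzero leading coefficient at a rich tuple.} Put $X_g=T_g-T^\circ$. The part of $F(\zeta(T))$ of degree $j$ in $X$ has the form
\[
\sum_{g^1,\dots,g^j}\Psi(g^1,\dots,g^j)[X_{g^1},\dots,X_{g^j}].
\]
Here $\Psi$ takes values in the $j$-linear forms on $W$ and is symmetric under simultaneous permutations of points and arguments. It is not identically zero, and it has degree at most $D$ in each $g^i$. A nonzero function of degree at most $jD$ on a Boolean cube is nonzero on a fraction at least $2^{-jD}$ of the cube (O'Donnell, 2014, Chapter 3).

Call $(g^1,\dots,g^j)$ \emph{rich} if every pattern in $\{\pm1\}^j$ occurs among the $d$ vectors $(g^1_l,\dots,g^j_l)$. The fraction of tuples that are not rich is at most $2^j(1-2^{-j})^d<2^{-jD}$. So we can fix a rich tuple at which $\Psi\ne0$. Let $A_0=\{g^1,\dots,g^j\}$.

\emph{Step 2: separation by quadratic polynomials.} Write $\bar g=(1,g)$. By richness, $\bar g^1,\dots,\bar g^j$ are linearly independent. Their span contains no other vector $\bar g$ (compare Odlyzko, 1988). Indeed, $\bar g=\sum c_i\bar g^i$ implies $(\sum c_i\epsilon_i)^2=1$ for all signs $\epsilon_i$. So exactly one $c_i$ is nonzero, and the first coordinate shows that it equals $1$.

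Let $A\subset\{\pm1\}^d$ with $|A|\le j$ and $A\neq A_0$. Some $\bar g^i$ lies outside the span of $\{\bar g:g\in A\}$. Otherwise the two spans would coincide by dimension, forcing $A=A_0$. Take one affine function that vanishes on $A$ and another that vanishes on $A_0\setminus\{g^i\}$, both equal to $1$ at $g^i$. Their product $s_A$ has degree at most two. It vanishes on $A$, and on $A_0$ it is the indicator of $g^i$.

\emph{Step 3: differentiation.} We use the classical device for isolating one term in a sum of ridge functions (see Diaconis and Shahshahani, 1984). Choose any section $\tau_g$ for each $g$, and set $T_g=\tau_g(s(g))$. Group the monomials in $X$ by the set $A$ of points that they involve. This gives
\[
\sum_{|A|\le j}F_A(s)=0
\]
for all $s$ near zero in the space of polynomials of degree at most two. The term $F_A$ depends only on the values of $s$ on $A$, and
\[
F_{A_0}(s)=j!\,\Psi(g^1,\dots,g^j)[X_{g^1},\dots,X_{g^j}].
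\]
Differentiate once in each direction $s_A$, $A\ne A_0$. This removes every term except $F_{A_0}$. On $F_{A_0}$, each derivative acts on a single variable $s(g^i)$. Differentiate further, along affine functions whose restrictions to $A_0$ are indicators of points, until all $j$ variables have been differentiated the same number $m\ge1$ of times. We obtain
\[
\Psi(g^1,\dots,g^j)\big[\tau_{g^1}^{(m)}(s(g^1)),\dots,\tau_{g^j}^{(m)}(s(g^j))\big]=0 .
\]
The sections are arbitrary, $m$ does not depend on them, and $(s(g^1),\dots,s(g^j))$ fills a neighborhood of zero. Lemma \ref{span} and multilinearity give $\Psi(g^1,\dots,g^j)=0$, a contradiction.

\emph{Step 4: the priors.} Let $\mathbf m(T)$ be the vector of all monomials of degree at most $k$ in $\zeta(T)$, including $1$. We have shown that the vectors $\mathbf m(T)$, $T\in\mathcal M(h)$, span the whole space. Choose a basis $\mathbf m(T^1),\dots,\mathbf m(T^r)$ among them, and let the first prior be uniform on $T^1,\dots,T^r$.

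Keep $s(g)$ and the values $\omega_0$ fixed, and solve the two linear constraints for $\omega_{\pm1}$. This deforms $T^i$ continuously into $T^i_\theta\in\mathcal M(\theta)$ for $\theta$ near $h$. The system
\[
\sum_i\alpha_i(\theta)\,\mathbf m(T^i_\theta)=\frac1r\sum_i\mathbf m(T^i)
\]
has a continuous solution near $h$, with $\alpha_i(h)=1/r$. For some $\theta_1\ne h$ all the weights are positive. The constant monomial shows that they sum to one. They define the second prior.
\end{proof}

\noindent{\it Completion of the proof.} Let $M=\lfloor p^\gamma\rfloor$, $n=\lceil p^{(1-\gamma)/4}\rceil$ and $L=\lfloor p/n^2\rfloor\asymp p^{(1+\gamma)/2}$. Choose constants $k$ and $D$ so large that
\begin{equation}\label{choice}
M^{k+1}/L^k\to0,\qquad Mn^{-(D+1)/4}\to0 .
\end{equation}
Take $d$, $\theta_1$ and the two priors from Lemma \ref{match}. None of them depends on $p$.

\emph{The design.} A record has a uniform stratum label in $\{1,\dots,L\}$ and an independent uniform vector $\sigma\in\{\pm1\}^n$. The coordinates of $x$ are the products of a stratum indicator with one of $1$, $\sigma_i$, $\sigma_i\sigma_{i'}$ ($i<i'$). Then $x^T\Sigma^{-1}x=\dim x\le Ln^2\le p$, which gives (C3). Bonami's inequality states that $\|f\|_r\le(r-1)\|f\|_2$ for $r\ge2$ and $f$ of degree at most two on the cube (O'Donnell, 2014, Chapter 9). Applied to the projection within each stratum, it gives (C4).

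\emph{The two hypotheses.} Independently for each stratum, draw a family $T$ from the chosen prior and independent uniform indices $i_1,\dots,i_d\in\{1,\dots,n\}$. In that stratum let $(y,z)$ given $\sigma$ have law $T_g$, where $g=(\sigma_{i_1},\dots,\sigma_{i_d})$. The function $\eta_*+s(g)$ has degree at most two in $\sigma$. So (C1) holds, with $\theta=h$ or $\theta=\theta_1$. Condition (C2) holds because $\mathrm{var}(z\mid x)\ge1/2$. Under every one of these laws, $y$ is Bernoulli$(\pi)$ and independent of $x$. Thus the law of the old records carries no information.

\emph{Indistinguishability.} Condition on the strata and vectors $\sigma$ of the $M$ complete records. Their law is the same under both hypotheses. By (\ref{choice}), with probability tending to one no stratum has more than $k$ records.

Consider a stratum with records $\sigma^1,\dots,\sigma^m$, where $1\le m\le k$. Let $\widehat F$ be the empirical law of the $n$ vectors $(\sigma^1_i,\dots,\sigma^m_i)$, and let $F_0$ be uniform on $\{\pm1\}^m$. By Hoeffding's inequality, $\widehat F\ge(1-n^{-1/4})F_0$ in all such strata, except with probability at most $M2^k\exp(-2\sqrt n/4^k)\to0$. On this event
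\[
\widehat F=(1-n^{-1/4})F_0+n^{-1/4}F_1
\]
for some law $F_1$.

Let $g^1,\dots,g^m$ be the hidden vectors of these records. The $d$ vectors $(g^1_l,\dots,g^m_l)$ are independent draws from $\widehat F$, independent of $T$. Let $S$ be the set of $l$ for which the draw comes from $F_1$. Given $S$ and the draws on $S$, all the other entries are independent uniform signs. The conditional probability of the outcomes $(y_i,z_i)_{i\le m}$, given also $T$, is therefore
\[
\prod_{i=1}^mE\big[T_g(y_i,z_i)\,\big|\,g_S=g^i_S\big],\qquad g\mbox{ uniform on }\{\pm1\}^d.
\]
If $|S|\le D$, each factor is affine in $\zeta(T)$. The product then has the same mean under both priors.

So the two laws of the outcomes in this stratum differ in total variation by at most $P(|S|>D)\le2^dn^{-(D+1)/4}$. The strata are conditionally independent, and at most $M$ are occupied. By (\ref{choice}), the total distance tends to zero. Le Cam's bound gives $\liminf R\ge|\theta_1-h|/2>0$. \hfill$\Box$

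\subsection{Proof of Theorem \ref{upper}}

Take $J=\lceil3/\delta\rceil$ and any sequence $P_p\in\mathcal P_p$. The tuning parameters and $\gamma$ will not depend on this sequence. Norms and expectations are taken with the old records fixed, while $O_P$ and $o_P$ refer to the old records. Call a function $f$ of $o$, possibly depending on the old records, \emph{tame} if $\|f\|_r=O_P(1)$ for every finite $r$. Products of tame functions are tame.

Put $\mathcal Kf=\Pi f+z^TE[zf]$. The map $\Pi$ is a contraction on $L^2$, and it maps $L^\infty$ to $L^{2r}$ by (C4). Riesz--Thorin interpolation gives
\begin{equation}\label{interp}
\|\Pi f\|_r+\|\mathcal Kf\|_r\le C_r\|f\|_{2r},\qquad r\ge2.
\end{equation}
We also have $|\phi|^2\le Cp$ and, by (C2), $c\,\mathrm{Id}\preceq E[\phi\phi^T]\preceq C\,\mathrm{Id}$. H\"older's inequality then gives, for every vector $e$ and every $r>1$,
\begin{equation}\label{holder}
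E[(e^T\phi)^2f^2]\le C|e|^2p^{1/r}\|f\|_{2r}^2 .
\end{equation}

\emph{Step 1: the matrices $G_t$.} We claim that $\|G_t\|\le2$ with probability tending to one. We also claim that, if $f$ is tame and independent of the groups used for $G_t$, then
\begin{equation}\label{pre}
\big\|\phi^TG_tE[\phi f]-\mathcal Kf\big\|_r=o_P(1)\quad\mbox{for every }r .
\end{equation}
Let $D_j=\mathrm{Id}-\widehat\Sigma_0^{-1}\widehat\Sigma_j$ and $F_j=D_J\cdots D_{j+1}\widehat\Sigma_0^{-1}$. From (\ref{rich}),
\[
A^{(J)}-\mathrm{Id}=-D_J\cdots D_1+\sum_{j=1}^JF_j(\mathrm{Id}-\widehat\Sigma_j).
\]
By (\ref{bern}), all $\|D_j\|$ and $\|\mathrm{Id}-\widehat\Sigma_j\|$ are at most $p^{-\delta/3}$ with probability tending to one. This proves the first claim.

The difference in (\ref{pre}) is $x^T(A^{(J)}-\mathrm{Id})b$, where $b=E[xf]$ and $x^Tb=\Pi f$ is tame. The product $D_J\cdots D_1$ has norm at most $1/p$, so it contributes $O_P(p^{-1/2})$ uniformly in $x$. For the $j$th summand, condition on $f$, on $x$ and on $F_j$, with $\|F_j\|\le2$. These are independent of group $j$. Up to sign, the summand is a centered average of order $N$ independent terms $(e^Tx_i)(x_i^Tb)$, where $|e|\le C\sqrt p$. Each term has second moment $O_P(p^{1+1/r})$ by (\ref{holder}), and $L^r$ norm $O_P(p)$. Rosenthal's inequality bounds the conditional $L^r$ norm of the average by
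\[
O_P\big((p^{1+1/r}/N)^{1/2}+pN^{1/r-1}\big),
\]
uniformly in $x$. This tends to zero for large $r$. Fubini's theorem and Markov's inequality give (\ref{pre}) for large $r$, and hence for all $r$.

By (\ref{interp}), (\ref{pre}) and induction on the level, $\phi^TE[k]$ is tame for every tree kernel $k$. So is every $\phi^Tw_t$.

\emph{Step 2: the exact iteration.} Extend $\mu$ continuously to $\mathbb R$ with slope one outside $I$. Its slopes then lie in $[c,C]$, and $\mu(s)-s$ is bounded. Let
\[
w^*_0=0,\qquad w^*_{t+1}=w^*_t+\lambda E[\phi\{y-\mu(\phi^Tw^*_t)\}],\qquad \eta_t=\phi^Tw^*_t.
\]
The map $w\mapsto E[\phi\{\mu(\phi^Tw)-y\}]$ is Lipschitz and strongly monotone with uniform constants, and it vanishes at $(\beta,\theta)$. For a small constant $\lambda$ the iteration is a uniform contraction. So the $w_t^*$ are bounded, and we can fix $t_0$ with $\|\eta_{t_0}-\eta\|_2\le\sqrt\kappa\,\varepsilon/2$.

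Next, $\eta_{t+1}=\eta_t+\lambda\mathcal K(y-\mu(\eta_t))$. The function $y-\mu(\eta_t)+\eta_t$ is bounded. Also $\Pi\eta_t=\eta_t-(z-\Pi z)^T\theta_t^*$, where $\theta_t^*$ is the last block of $w_t^*$. Induction and (C4) give $\|\eta_t\|_r\le C_tr$ for all $r\ge2$. Hence $E\exp(c_t|\eta_t|)\le2$ for some $c_t>0$.

\emph{Step 3: the polynomials.} We use the solution of Bernstein's approximation problem (see Lubinsky, 2007). If $c>0$, $f$ is continuous on $\mathbb R$, and $f(s)e^{-c|s|}\to0$ as $|s|\to\infty$, then polynomials $Q$ can make $\sup_s|f(s)-Q(s)|e^{-c|s|}$ arbitrarily small.

We claim that for all $t$, $r\ge2$ and $\varepsilon'>0$ there are $Q_0,\dots,Q_{t-1}$, independent of the sequence $P_p$, such that
\[
\|\phi^Tw_t-\eta_t\|_r\le\varepsilon'+o_P(1).
\]
This is trivial for $t=0$. To pass from $t$ to $t+1$, apply (\ref{interp}) and (\ref{pre}) to get
\begin{align*}
\|\phi^Tw_{t+1}-\eta_{t+1}\|_r\le{}&\|\phi^Tw_t-\eta_t\|_r+C_r\|Q_t(\eta_t)-\mu(\eta_t)\|_{2r}\\
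&+C_r\|Q_t(\phi^Tw_t)-Q_t(\eta_t)\|_{2r}+o_P(1).
\end{align*}
First choose $Q_t$ to make the second term at most $\varepsilon'/3$, using the approximation theorem with $c=c_t/(2r)$. Then choose the earlier polynomials by the induction hypothesis, with exponent $2r\max(1,\deg Q_t)$ and a sufficiently small tolerance. By H\"older's inequality, the first and third terms are then at most $\varepsilon'/3+o_P(1)$. This proves the claim.

Apply the claim with $t=t_0$, $r=2$ and $\varepsilon'=\sqrt\kappa\,\varepsilon/2$. By Step 2 and (C2), the last block of $w_{t_0}$ is within $\varepsilon+o_P(1)$ of $\theta$.

\emph{Step 4: the variance.} For a tree kernel $k$ and a nonempty set $S$ of its arguments, let $k_S=E[k\mid o_S]$. We claim that, for every $\alpha>0$,
\begin{equation}\label{var}
\sup_{|e|=1}E(e^Tk_S)^2=O_P(p^{|S|-1+\alpha}).
\end{equation}
We use induction on the level in (\ref{tree}). Put $S_l=S\cap I_l$ and $\mathcal L=\{l:S_l\ne\emptyset\}$. The function $f=y^\iota\prod_{l\notin\mathcal L}\phi^TE[k_l]$ is tame. The vectors $v_l=(k_l)_{S_l}$, $l\in\mathcal L$, are independent. By the induction hypothesis, $E(\phi^Tv_l)^2=O_P(p^{|S_l|+\alpha})$ uniformly over fixed values of $\phi$. Let $e'=G_t^Te$.

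If $1\in S$, then $e^Tk_S=(e'^T\phi_1)f(o_1)\prod_{l\in\mathcal L}\phi_1^Tv_l$. Conditioning on $o_1$ and using (\ref{holder}) bounds its second moment by $O_P(p^{|S|-1+(m+1)\alpha})$.

If $1\notin S$, pick $l_0\in\mathcal L$. Writing $E_o$ for integration over the first record, we have
\[
e^Tk_S=v_{l_0}^TE_o[\phi F],\qquad F=(e'^T\phi)f\prod_{l\in\mathcal L\setminus\{l_0\}}\phi^Tv_l .
\]
The vector $E_o[\phi F]$ is independent of $v_{l_0}$, and $|E_o[\phi F]|^2\le CE_oF^2$. So
\[
E(e^Tk_S)^2\le O_P(p^{|S_{l_0}|-1+\alpha})\,EF^2=O_P(p^{|S|-1+(m+1)\alpha}).
\]
Since $\alpha$ is arbitrary, (\ref{var}) follows.

Let $M'=\min(M,p)$, and let $n$ be the largest order of the kernels in $\widetilde\theta$. A proportion $O(M'^{-j})$ of the pairs of tuples share exactly $j$ records. Pairs with $j=0$ are independent. For the others, the Cauchy--Schwarz inequality bounds the covariance by (\ref{var}) with $|S|=j$. Take $\alpha=1/4$ and $\gamma=1-1/(2n)$. The conditional variance of each coordinate of each $U$-statistic is then
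\[
O_P\Big(\sum_{j=1}^np^{j-3/4-\gamma j}\Big)=O_P(p^{-1/4}).
\]
The $U$-statistics are conditionally unbiased and $\widetilde\theta$ is bounded. With Step 3 this gives $\limsup E|\widetilde\theta-\theta|\le\varepsilon$ along every sequence $P_p$, as required. \hfill$\Box$

\subsection{Proofs of the remaining results}

\noindent{\it Proof of Lemma \ref{lem:hom}.} Direct substitution gives
\[
E[u\mid x,z]=\frac{a_1b_0-a_0b_1}{b_1\eta+b_0}\ge c,\qquad E[\tilde y-u\eta\mid x,z]=0 .
\]
The first relation gives the bound on $H$. With (C2) and $e^TSe=\min_bE[u(e^Tz-b^Tx)^2]$, it also gives the bound on $S$. Multiply the second relation by $x$ and by $z$, take expectations, and eliminate $\beta$. This yields the two identities. \hfill$\Box$

\medskip
\noindent{\it Proof of Theorem \ref{rate}.} \emph{Upper bound.} We may assume $N\ge p\log p$, since $\widehat\theta$ is bounded. Let $\Delta$ be the sum of $\|\widehat H-H\|$ and the Euclidean error of the old average of $x\tilde y$. By (\ref{bern}) and a variance calculation, $E\Delta\le C\sqrt{p\log p/N}$. For a small constant $c$, the event $\Delta>c$ contributes at most $CE\Delta$ to the risk.

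Condition on old records with $\Delta\le c$. Then $\|\widehat H^{-1}\|$ and $|\widehat\beta^0|$ are bounded, and so is $\|\Gamma\|$. Let $\widehat g$ be the average that multiplies $\widehat S^{-1}$ in (\ref{est1}). The conditional means of $\widehat S$ and $\widehat g$ differ from $S$ and $S\theta$ by at most $C\Delta$. The simple averages have variance at most $C/M$.

The second term of $\widehat S$ is a $U$-statistic with kernel $u_1u_2(x_1^T\widehat H^{-1}x_2)z_1z_2^T$. Its entries have second moment at most $C\,\mathrm{tr}(\widehat H^{-2})\le Cp$. Their conditional means given one record have bounded second moment. So their $U$-statistics have variance at most $C(1/M+p/M^2)$.

Finally, $|\widehat\theta-\theta|\le C(\|\widehat S-S\|+|\widehat g-S\theta|)$. This follows from Lemma \ref{lem:hom} when $\|\widehat S-S\|$ is small, and from boundedness otherwise. Taking expectations proves the bound.

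\emph{Lower bound.} Let $x$ be the indicator vector of $p$ equally likely strata, so that (C3) and (C4) hold. Let $\pi=\mu(0)$. For $(m,b)$ near zero, define a law $T(m,b)$ of binary $y$ and $z=\pm1$ by
\[
P(z=\pm1)=\frac{1\pm m}2,\qquad P(y=1,z=\pm1)=\frac{\pi(1\pm m)\pm b}2 .
\]
It is affine in $(m,b)$, and it has $P(y=1)=\pi$ and $\mathrm{var}(z)\ge1/2$. Its coefficient of $z$ is
\[
\Theta(m,b)=\frac12\Big\{\mu^{-1}\Big(\pi+\frac b{1+m}\Big)-\mu^{-1}\Big(\pi-\frac b{1-m}\Big)\Big\}.
\]
Giving the strata any such laws with a common value of $\Theta$ defines a member of $\mathcal P_p$. The law of $(x,y)$ is the same for all of them. Comparing $T(0,0)$ with $T(0,c/\sqrt M)$ in every stratum gives $R\ge c/\sqrt M$.

By the implicit function theorem, $\Theta(m,b)=\theta$ has a smooth local solution $b(\theta,m)$. It satisfies $b(0,m)=0$ and $\partial_\theta b(0,m)=\mu'(0)(1-m^2)$. So we can fix a small $\theta_1>0$ with $\partial_m^2b(\theta_1,0)\neq0$. Let $T_\pm=T(\pm m,b(\theta_1,\pm m))$. For small $m$, their midpoint $T_0$ has a coefficient $\theta_0$ with $|\theta_0-\theta_1|\ge cm^2$.

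Write $T_\pm=(1\pm f)T_0$, where $\|f\|_2^2\le Cm^2$ under $T_0$. Compare $T_0$ in all strata with $T_{\epsilon_\ell}$ in stratum $\ell$, for independent random signs $\epsilon_\ell$. With an independent copy $\epsilon'$, the usual second moment calculation gives
\[
1+\chi^2=E\Big(1+\frac{\|f\|_2^2}p\sum_\ell\epsilon_\ell\epsilon_\ell'\Big)^M\le\exp(CM^2m^4/p).
\]
Take $m^2=c\min(1,\sqrt p/M)$ with $c$ small, and apply Le Cam's bound. \hfill$\Box$

\medskip
\noindent{\it Proof of Theorem \ref{main}.} Part (i) follows from Theorem \ref{rate}. For (ii), suppose the lower limit is at least one. Then $M\ge p^\gamma$ eventually, for every $\gamma<1$. Theorem \ref{upper} and monotonicity in $N$ give $\limsup R\le\varepsilon$ for every $\varepsilon>0$. If the lower limit is less than one, then $M\le p^\gamma$ along a subsequence for some $\gamma<1$, and Theorem \ref{lower} applies. \hfill$\Box$

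\medskip
\noindent{\it Proof of Theorem \ref{noold}.} Fix $h>0$ with $\pm h\in I$. Let $\xi$, $z$ and the coordinates of $\sigma\in\{\pm1\}^{p-1}$ be independent random signs, and let $y$ be Bernoulli$(\mu(h\xi))$ given them. For $\theta\in\{0,h\}$, $w\in\mathbb R^{p-1}$ and $\varepsilon>0$, put
\[
s_\theta=h\xi-\theta z,\qquad x=(\sigma,\ w^T\sigma+\varepsilon s_\theta).
\]
The coordinates of $x$ span the same space as $(\sigma,s_\theta)$, and $s_\theta+\theta z=h\xi$. So (C1) holds. The residual variance of $z$ is $1$ or $1/2$, the leverage is at most $p+1$, and Khintchine's inequality gives (C4).

Give $w$ a standard normal prior, and reveal $(x,z,y,\xi)$ for all $N+M$ records. The law of $(\sigma,z,y,\xi)$ does not depend on $\theta$. An $i$-dimensional subspace contains at most $2^i$ sign vectors. So the observed vectors $\sigma$ are linearly dependent with probability at most $2^{N+M-p+1}\le1/4$.

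When they are linearly independent, the last coordinates of the observed $x$ are conditionally Gaussian. Their covariance is nonsingular and does not depend on $\theta$ or $\varepsilon$, and their means are $O(\varepsilon)$. For fixed $p$ and small enough $\varepsilon$, the total variation distance between the two hypotheses is therefore at most $1/2$. Hence $R\ge h/4$. \hfill$\Box$

\end{document}
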